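# On the Statistical Limits of Iterative Hard Thresholding for High-dimensional Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Iterative hard thresholding (IHT) is a standard method for sparse regression. Jain, Tewari and Kar showed that, when run with an enlarged support, it handles designs of any condition number $\kappa$. Their sample size and their squared error both carry a factor $\kappa^2$, and Liu and Barber conjectured that the factor in the error is necessary. The known lower bounds for IHT, however, only exhibit bad starting points for deterministic objectives. We prove that both factors are necessary. On an explicit Gaussian design with an $s^*$-sparse signal, IHT started at zero needs $\Omega(\kappa^2s^*\log p)$ samples even without noise. With noise, its prediction error is $\Omega(\kappa^2\sigma^2s^*\log p/n)$. Such a design exists for every step size, and the bounds hold simultaneously for all stopping times and all support sizes up to order $n/\log p$. They match the upper bounds up to constants. When $\kappa=O(s^*)$, the Lasso solves the same instances with no dependence on $\kappa$.

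## 1 Introduction

A regression vector with $p$ entries, only $s^*$ of them non-zero, can be estimated from far fewer than $p$ observations. For a Gaussian design with noise variance $\sigma^2$, best subset selection needs about $s^*\log p$ samples and has prediction error of order $\sigma^2s^*\log p/n$ [1]. That estimator is intractable, so one would like to know how much efficient methods lose against it.

Iterative hard thresholding [2] is one of the cheapest such methods. It alternates a gradient step with a projection onto $s$-sparse vectors. Its early analyses needed nearly orthogonal designs. Jain, Tewari and Kar [3] removed this restriction by taking $s$ of order $\kappa^2s^*$, where $\kappa$ is the condition number of the covariance $\Sigma$. Assuming $\Sigma_{jj}\le1$, they proved that IHT reaches

$$
\|\theta^t-\bar\theta\|_2^2\lesssim\frac{\kappa^2}{\sigma_{\min}(\Sigma)^2}\cdot\frac{\sigma^2s^*\log p}{n}
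\qquad\text{once}\qquad
n\gtrsim\frac{\kappa^2s^*\log p}{\sigma_{\min}(\Sigma)}. \tag{1}
$$

The dependence on $n$, $p$ and $s^*$ is optimal. The dependence on $\kappa$ has remained unclear. Liu and Barber [4, Section 6] record the corresponding prediction bound $\kappa^2\sigma^2s^*\log p/n$ and postulate that it is tight for IHT.

### 1.1 Why Existing Lower Bounds Do Not Suffice

The support size $\kappa^2s^*$ is known to be necessary for the *optimization* guarantee behind (1). Liu and Barber [4] and Axiotis and Sviridenko [5] construct objectives on which IHT with a smaller support has a suboptimal fixed point. These are the results closest to ours, but they do not give a statistical lower bound. The algorithm has to be initialized at the bad point, the objective is deterministic, and the step size is prescribed. The examples also cease to exist when $s>\kappa^2s^*$, which is the regime that [3] recommends.

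Lower bounds for wider classes of methods are at most linear in the condition number. This is the case for the conditional hardness results of [6, 7] and for the bound on separable penalties in [8]. None of them separates IHT from the Lasso.

### 1.2 Overview of Results

We determine the worst-case sample size and error of IHT on Gaussian designs, up to absolute constants, in the regime $p\ge n^2$. With the best constant step size, the best support size $s\le cn/\log p$ and the best stopping time, they are

$$
n\asymp\kappa^2s^*\log p
\qquad\text{and}\qquad
\|\theta^t-\bar\theta\|_2^2\asymp\frac{\kappa^2}{\sigma_{\min}(\Sigma)}\cdot\frac{\sigma^2s^*\log p}{n}.
$$

Thus each half of (1) can be improved by one factor of $\sigma_{\min}(\Sigma)$ and no further. The upper bounds follow quickly from [3]. Our contribution is the pair of lower bounds, the second of which proves the conjecture of Liu and Barber.

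The loss is specific to the algorithm. It occurs on designs whose variances lie in $[1,2]$ and whose smallest eigenvalue is a constant, where the Lasso attains the optimal rate. On one such design, basis pursuit recovers the signal from $O(s^*\log p)$ noiseless samples, while IHT still fails with order $(s^*)^3\log p$ samples.

The cause is the enlarged support itself. In its first step, IHT fills the spare slots with irrelevant variables that happen to correlate with the response. We show that none of them ever leaves. They keep out a constant fraction of the true variables, however many slots there are. Pruning or refitting the output therefore cannot repair the error.

Several elements of this picture are known. Fan and Lv [9] observed that a true variable can be uncorrelated with the response and so escape marginal screening. She, Shen and Barbu [10] note that the first step of IHT is marginal screening, and their upper bounds suggest that short steps harm accuracy. Zhou and Lin [11] describe an entry barrier for online IHT with decaying steps. The new point here is that sampling error builds such a barrier unaided and sustains it along the whole trajectory. Proving this requires control of every coordinate at all times, for supports as large as $n/\log p$. We obtain it from a norm adapted to the sample.

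### 1.3 Organization of the Paper

Section 2 fixes the model and notation. Section 3 constructs the hard instance and analyzes IHT on it. Section 4 derives the sharp statistical rates and the separation from the Lasso. Section 5 treats fully-corrective steps, and Section 6 discusses what remains open. The appendices contain the remaining proofs.

## 2 Problem Setup and Notation

**Sparse Linear Regression.** We observe $Y=X\bar\theta+\xi$. The $n$ rows of $X$ are independent $\mathcal N(0,\Sigma)$ vectors in $\mathbb R^p$, the noise $\xi\sim\mathcal N(0,\sigma^2I)$ is independent of $X$, and $\|\bar\theta\|_0\le s^*$. We allow $\sigma=0$ and assume $s^*\ge3$. We write $\kappa(\Sigma)=\sigma_{\max}(\Sigma)/\sigma_{\min}(\Sigma)$. The prediction error of $\theta$ is $\|X(\theta-\bar\theta)\|_2^2/n$.

**Iterative Hard Thresholding.** Let $f(\theta)=\|Y-X\theta\|_2^2/(2n)$. Let $P_s$ keep the $s$ entries of largest magnitude and set the others to zero, with ties broken arbitrarily. IHT at level $s$ with step sizes $\eta_t>0$ is

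$$
\theta^0=0,\qquad \theta^{t+1}=P_s\big(\theta^t-\eta_t\nabla f(\theta^t)\big).
$$

With a constant step size, this is Algorithm 1 of [3].

**Constants.** We use three absolute constants, chosen in this order: a small $\lambda\le1/20$, a small $c$ depending on $\lambda$, and a large $C\ge1/c$ depending on both. The notation $O(\cdot)$ hides numerical constants that do not depend on $\lambda$, $c$ or $C$ in Section 3 and Appendix A.

**Definition 1 (Admissible Level).** A level $s$ is *admissible* if $s^*\le s\le cn/\log p$.

Up to the constant, this includes every level at which the statistical analysis of [3] applies.

## 3 A Hard Instance for Iterative Hard Thresholding

The instance has three groups of relevant variables. Group $A$ masks group $H$, so that $H$ is uncorrelated with the response. Group $B$ shares a common factor, which limits the step size.

**Definition 2 (Masked Instance).** Let $k=\lfloor s^*/3\rfloor$, and fix an integer $1\le m\le k$ and reals $\Lambda\ge2$ and $R>0$. Partition $[p]$ into sets $A,H,B,J$ with $|A|=|H|=k$ and $|B|=m$. Let $v,h,u$ be the indicator vectors of $A,H,B$, scaled to unit length. Put

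$$
\rho=\sqrt{1-\lambda^2},\qquad \nu^2=\frac{\sigma^2+\lambda^2R^2}{1-\lambda^2},\qquad \beta=\lambda^2R,\qquad \mu=\lambda\nu .
$$

The *masked instance* is

$$
\Sigma=I+\rho(vh^T+hv^T)+(\Lambda-1)uu^T,\qquad
\bar\theta=R(v-\rho h)+\frac{\mu}{\sqrt\Lambda}\,u .
$$

The extreme eigenvalues of $\Sigma$ are $\Lambda$ and the constant $1-\rho\ge\lambda^2/2$, so $\kappa(\Sigma)\asymp\Lambda$. Direct computation gives $\operatorname{Var}(Y_i)=\nu^2$, $\beta\le\mu$ and $\Sigma\bar\theta=\beta v+\mu\sqrt\Lambda\,u$. The last vector vanishes on $H$.

Throughout this section we assume

$$
\Lambda\ge C,\qquad C(s^*+\Lambda m)\log p\le n\le\sqrt p,\qquad
Cs^*\log p\le\frac{nR^2}{R^2+\sigma^2}\le c\Lambda^2s^*\log p. \tag{2}
$$

Let $\tau=\nu\sqrt{\log p/n}$, the scale of the largest chance covariances with $Y$. We have $s^*/5\le k\le s^*/3$ and $\lambda^2(R^2+\sigma^2)\le\nu^2\le2(R^2+\sigma^2)$. Hence, if $c\le\lambda^2/9$ and $C\ge\lambda^{-6}$, every admissible $s$ satisfies

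$$
3\sqrt s\,\tau\le\mu,\qquad
\frac\tau\lambda\le\frac\beta{\sqrt k}\le\lambda\Lambda\tau,\qquad
\frac{\mu}{\sqrt{\Lambda m}}\ge\frac\tau\lambda. \tag{3}
$$

It is convenient to scale out the common factor. Let $D=I+(\sqrt\Lambda-1)uu^T$ and $X_0=XD^{-1}$. The rows of $X_0$ have covariance $\Sigma_0=I+\rho(vh^T+hv^T)$. With $b=X_0^TY/n$ and $\Delta=X_0^TX_0/n-\Sigma_0$, we have

$$
-\nabla f(\theta)=D(b-\Sigma_0\phi-\Delta\phi),\qquad \phi=D\theta. \tag{4}
$$

Let $\Pi=I-uu^T$. For $S\supseteq B$, let $\Pi_S$ be the orthogonal projection onto the vectors that are supported on $S$ and orthogonal to $u$. Finally, define the weighted maximum norm

$$
\|x\|_\omega=\max\Big\{\frac{|\langle u,x\rangle|}{\mu},\ \max_i\frac{|(\Pi x)_i|}{\omega_i}\Big\},
\qquad
\omega_i=\begin{cases}\beta/\sqrt k,& i\in A\cup H,\\ \tau,& i\in B\cup J.\end{cases}
$$

For large supports, $\Delta$ is not a small operator in this norm. Our key lemma provides a stronger norm in which $\Delta$ is small and $b$ is still bounded.

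**Lemma 1.** *There is an event $\mathcal E$ of probability at least $1-s^*n/p$ on which the following holds. For every admissible $s$ there are a set $S$ with $|S|=s$ and $A\cup B\subseteq S\subseteq[p]\setminus H$, and a norm $\|\cdot\|_*$ on $\mathbb R^p$, with these properties.*

1. *Let $\tau_0=\max_{i\notin S}|b_i|$. Then $\tau_0\le4\tau$, and every $j\in S\cap J$ has $|b_j|>\tau_0$ and $|b_j|\ge0.45\tau$. Also $b_i\ge\beta/(2\sqrt k)$ for $i\in A$, and $\langle u,b\rangle=(1+O(\lambda))\mu$.*
2. *For all $x$, $\|x\|_\omega\le\|x\|_*$ and $\|\Pi_Sx\|_*\le\|x\|_*$. Moreover $\|b\|_*=O(1)$.*
3. *For all $x$, $\|\Delta\Pi_Sx\|_*\le O(\lambda)\|x\|_*$. Moreover $\|\mu\Delta u\|_*=O(\lambda)$, and $|\mu(\Delta u)_i|\le O(\lambda)\tau$ for $i\notin S$.*
4. *Let $\varepsilon=\lambda^2/5000$. Whenever $|I|\le4s$, we have $\|\Delta_{I,I}\|_{\mathrm{op}}\le\varepsilon$ and $\|(X_0^T\xi/n)_I\|_2\le\varepsilon\sigma$.*

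The proof is in Appendix A. By (2), the failure probability $s^*n/p$ is at most $1/(C\log p)$.

We next describe a family of sets that the iterates cannot leave. For $a\in[0,1]$, let $\gamma(a)=\min\{1,\Lambda a\}$ and

$$
\mathcal T_a=\Big\{x+\frac{q\mu}{\sqrt\Lambda}u\ :\ x=\Pi_Sx,\quad \|x-a\Pi_Sb\|_*\le\frac a{100},\quad \frac{\gamma(a)}{20}\le q\le2\gamma(a)\Big\}.
$$

The parameter $a$ measures how far the fit on $S$ has progressed. Note that $\mathcal T_0=\{0\}$.

**Lemma 2.** *On $\mathcal E$, let $\theta\in\mathcal T_a$ and $0<\eta\le1.9/\Lambda$, and put $z=\theta-\eta\nabla f(\theta)$. Then $P_s(z)$ has support $S$ and lies in $\mathcal T_{a'}$, where $a'=a+\eta(1-a)$.*

*Proof.* (Sketch) An irrelevant variable $j\in S$ has accumulated a coefficient close to $ab_j$, which has order $a\tau$. Fitting $A$ exposes the variables in $H$, whose gradients grow to order $a\beta/\sqrt k$. However, a variable outside $S$ is reset to zero at each iteration and must enter on the strength of a single step. By (3), the exposed gradient contributes only $O(\lambda)a\tau$ to that step. Lemma 1 shows that sampling error upsets this comparison in no coordinate. Appendix A has the complete argument. ∎

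**Theorem 1.** *Assume (2). On $\mathcal E$, for every admissible $s$ and all step sizes $\eta_t\in(0,1.9/\Lambda]$, the iterates $\theta^1,\theta^2,\dots$ have the same support, and this support is disjoint from $H$. In particular,*

$$
\|\theta^t-\bar\theta\|_2^2\ge R^2/2\qquad\text{for all }t\ge0 .
$$

*Proof.* Apply Lemma 2 inductively, starting from $\theta^0\in\mathcal T_0$. Every iterate vanishes on $H$, and $\|\bar\theta_H\|_2^2=\rho^2R^2\ge R^2/2$. ∎

The event $\mathcal E$ does not depend on $s$, on the step sizes or on $t$. All of these may therefore be chosen from the data, or even with knowledge of $\bar\theta$.

### 3.1 Long Steps

Steps longer than $2/\Lambda$ are unstable along $u$. One might hope that the projection tames this instability, or that the iterates pass near $\bar\theta$ before they diverge. The next lemma excludes both. Let $K=4000/\lambda^2$ and $\ell(\theta)=\langle u,D(\theta-\bar\theta)\rangle$.

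**Lemma 3.** *On $\mathcal E$, let $s$ be admissible and let $\theta$ be an $s$-sparse vector with*

$$
|\ell(\theta)|\ge\mu,\qquad \|\Pi\theta\|_2\le K|\ell(\theta)|/\Lambda. \tag{5}
$$

*If $\eta\ge2.1/\Lambda$, then $\theta^+=P_s(\theta-\eta\nabla f(\theta))$ also satisfies (5), and $|\ell(\theta^+)|\ge1.09\,|\ell(\theta)|$.*

The proof is in Appendix A.

**Theorem 2.** *Assume (2). On $\mathcal E$, for every admissible $s$ and all step sizes $\eta_t\ge2.1/\Lambda$, the iterates diverge, and $\|\theta^t-\bar\theta\|_2^2\ge R^2/2$ for all $t\ge0$.*

*Proof.* The origin satisfies (5), since $\ell(0)=-\mu$. By Lemma 3, so does every iterate, and $|\ell(\theta^t)|\ge1.09^t\mu$. We may assume $C\ge K^2$, so that (5) gives $\|\Pi\theta^t\|_2\le|\ell(\theta^t)|/\sqrt\Lambda$. Hence

$$
\|\theta^t-\bar\theta\|_2^2=\frac{\ell(\theta^t)^2}{\Lambda}+\|\Pi\theta^t-\Pi\bar\theta\|_2^2
\ge\|\Pi\theta^t\|_2^2+\|\Pi\theta^t-\Pi\bar\theta\|_2^2\ge\frac{\|\Pi\bar\theta\|_2^2}2\ge\frac{R^2}2 .\qquad∎
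$$

Both theorems also bound the prediction error. Indeed, part 4 of Lemma 1 and the inequality $\|Dx\|_2\ge\|x\|_2$ give

$$
\frac1n\|X(\theta^t-\bar\theta)\|_2^2\ge\frac{\sigma_{\min}(\Sigma)}2\|\theta^t-\bar\theta\|_2^2. \tag{6}
$$

## 4 Consequences for High Dimensional Statistical Estimation

We first give the worst-case lower bound and the matching upper bound, and then specialize the instance. For a constant step size $\eta$, define the error of IHT with the best level and stopping time:

$$
\operatorname{err}(\eta)=\inf\big\{\|\theta^t-\bar\theta\|_2\ :\ s\text{ admissible},\ t\ge0\big\}.
$$

**Theorem 3.** *There are absolute constants $c',C'>0$ with the following property. Let $\kappa\ge C'$, $\alpha>0$, $\sigma\ge0$, $\eta>0$ and $C's^*\log p\le n\le\sqrt p$. For each claim below, there are a covariance with $\sigma_{\min}(\Sigma)=\alpha$ and $\kappa(\Sigma)\le\kappa$, and an $s^*$-sparse $\bar\theta$, for which the claim holds with probability at least $1-s^*n/p$.*

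*(a) If $n\le c'\kappa^2s^*\log p$, then $\operatorname{err}(\eta)\ge\|\bar\theta\|_2/3$. Here $\|\bar\theta\|_2$ can be taken arbitrarily large.*

*(b) We have*

$$
\operatorname{err}(\eta)^2\ge c'\,\frac{\kappa^2}{\alpha}\cdot\frac{\sigma^2s^*\log p}{n},
$$

*and every iterate at every admissible level has prediction error at least $c'\kappa^2\sigma^2s^*\log p/n$.*

The next bound is a routine consequence of [3, Theorem 1]. Its prediction form is the one recorded in [4].

**Theorem 4.** *There is an absolute constant $C''$ with the following property. Let $\Sigma\succ0$ have condition number $\kappa$, let $\bar\theta$ be $s^*$-sparse, and let $C''\kappa^2s^*\log p\le n\le\sqrt p$. Run IHT with $s=\lceil512\kappa^2s^*\rceil$, which is admissible, and $\eta=1/(3\sigma_{\max}(\Sigma))$. With probability at least $1-1/p$,*

$$
\limsup_{t\to\infty}\ \max\Big\{\frac1n\|X(\theta^t-\bar\theta)\|_2^2,\ \sigma_{\min}(\Sigma)\|\theta^t-\bar\theta\|_2^2\Big\}\le C''\kappa^2\,\frac{\sigma^2s^*\log p}{n}.
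$$

Appendix B proves both theorems. Together they give the rates stated in Section 1.2.

**Separation from the Lasso.** Take an integer $\Lambda$ with $C\le\Lambda\le s^*/3$, and let $m=\Lambda$. Then all variances in the masked instance lie in $[1,2]$, and $\sigma_{\min}(\Sigma)$ is an absolute constant. Such a Gaussian design satisfies the restricted eigenvalue condition with high probability once $n\gtrsim s^*\log p$ [12]. Basis pursuit then recovers $\bar\theta$ exactly when $\sigma=0$. When $\sigma>0$, the Lasso with penalty of order $\sigma\sqrt{\log p/n}$ has squared error $O(\sigma^2s^*\log p/n)$ [13].

Now let $C(s^*+\Lambda^2)\log p\le n\le\sqrt p$. Theorems 1 and 2 give the following on a single instance, simultaneously for all $\eta\notin(1.9/\Lambda,2.1/\Lambda)$.

- If $\sigma=0$ and $n\le c\Lambda^2s^*\log p$, then every $R$ satisfies (2), and $\operatorname{err}(\eta)^2\ge R^2/2$. For $\Lambda=\lfloor s^*/3\rfloor$, IHT thus fails with order $(s^*)^3\log p$ noiseless samples.
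- If $\sigma>0$ and $n>c\Lambda^2s^*\log p$, choose $R$ so that the last inequality in (2) is an equality. Then $\operatorname{err}(\eta)^2\ge c\Lambda^2\sigma^2s^*\log p/(2n)$, which is of order $\kappa^2$ times the bound for the Lasso.

Halving this $\Sigma$ gives the normalization $\Sigma_{jj}\le1$ of [3]. On these designs, both halves of (1) are therefore tight as stated.

**Screening and Post-processing.** It is natural to run IHT with a generous $s$ and then prune or refit the output. Under Theorem 1, the selected set omits $k\ge s^*/5$ true variables. Every estimator supported on that set has squared error at least $R^2/2$, including best subset selection within it. In the second case above, the omitted coefficients have magnitude at least of order $\kappa\sigma\sqrt{\log p/n}$, which is $\kappa$ times the usual detection threshold.

## 5 Fully-corrective Steps

Hard Thresholding Pursuit [14] follows each projection by minimizing $f$ over the selected support. The lower bound survives this change.

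**Theorem 5.** *The conclusion of Theorem 1 remains true if, after any of the projections, the iterate is replaced by the minimizer of $f$ over the selected support.*

*Proof.* The columns of $X$ indexed by $S$ are almost surely linearly independent, so the minimizer $\hat\theta$ over $S$ is unique. Run IHT with a sufficiently small constant step $\eta$. By Lemma 2 it coincides with gradient descent restricted to $S$, so it converges to $\hat\theta$. Its $t$-th iterate lies in $\mathcal T_{a_t}$ with $a_t=1-(1-\eta)^t$. Passing to the limit gives $\hat\theta\in\mathcal T_1$.

Since $\nabla f(\hat\theta)$ vanishes on $S$, Lemma 2 applied to $\hat\theta$ shows that its support is all of $S$. A fully-corrective step therefore only resets $a$ to $1$, and the induction in Theorem 1 continues. ∎

By part 4 of Lemma 1, any restricted smoothness constant $L$ of $f$ at sparsity $s^*$ or more is at least $(1-\varepsilon)\Lambda$. Theorems 1 and 5 thus cover the step sizes $2/(3L)$ and $1/(2L)$ used in [3], and the step size $1/L$ used in [4].

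## 6 Discussion and Conclusions

Enlarging the support lets IHT work at any condition number, at a cost of $\kappa^2$ in both sample size and squared error. We have shown that no sharper analysis can remove this cost. Long steps diverge, and short steps never revise the variables chosen by marginal screening. The proximal gradient method for the Lasso faces the same limit on its step size, but its threshold shrinks with the step. The threshold of IHT is set by the coefficients already fitted.

The results have limits. We have not optimized the constants, which are large. Levels above $cn/\log p$ are not covered. A single masked instance leaves out step sizes within five percent of $2/\Lambda$, which Theorem 3 handles by choosing between two instances. We also prove nothing about schedules that mix short and long steps, fully-corrective methods with long steps, or methods that grow the support gradually. It would be interesting to find the exact statistical rates of these variants, and to decide whether low-rank matrix regression suffers the same loss.

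## A Proofs for Section 3

We use two standard facts [15, Theorems 2.26 and 6.1].

- **(F1)** An $L$-Lipschitz function of a standard Gaussian vector deviates from its mean by more than $t$ with probability at most $2e^{-t^2/(2L^2)}$.
- **(F2)** There is an absolute $c_0>0$ with the following property. If $Z$ is an $n\times d$ standard Gaussian matrix, $0<\epsilon<1$ and $d\le c_0\epsilon^2n$, then $\|Z^TZ/n-I\|_{\mathrm{op}}\le\epsilon$ except with probability $2e^{-c_0\epsilon^2n}$.

We first bound all powers of a sample covariance error along fixed directions. Write $\|x\|_\Omega^2=x^T\Omega x$.

**Lemma 4.** *Let $n\ge C\log p$, let $Z$ have $n$ independent $\mathcal N(0,\Omega)$ rows, and put $E=Z^TZ/n-\Omega$. Let $P$ be a fixed orthogonal projection of rank at most $cn/\log p$ with $P\Omega P=P$. Fix vectors $g$ and $x$. With probability at least $1-17p^{-4}$, for all $j\ge0$,*

$$
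|\langle g,(EP)^jEx\rangle|\le\lambda^{j+1}\big(|\langle g,\Omega x\rangle|+2|\langle g,\Omega P\Omega x\rangle|\big)+18\lambda^j\sqrt{\frac{\log p}n}\,\|g\|_\Omega\|x\|_\Omega .
$$

*Proof.* The matrix $\Omega^{1/2}P\Omega^{1/2}$ is an orthogonal projection. Replacing $P,g,x$ by $\Omega^{1/2}P\Omega^{1/2}$, $\Omega^{1/2}g$ and $\Omega^{1/2}x$ reduces the claim to the case $\Omega=I$.

Let $V=\operatorname{range}(P)+\operatorname{span}(g,x)$, and let $E_V$ be the compression of $E$ to $V$. By (F2), the set $\mathcal G=\{Z:\|E_V\|_{\mathrm{op}}\le\lambda/3\}$ has probability at least $1-p^{-4}$.

*Orthogonal directions.* Let $g',x'\in V$ be orthonormal vectors, each lying in the range or the kernel of $P$. Put $F_j(Z)=\langle g',(EP)^jEx'\rangle$, which depends only on $E_V$.

On $\mathcal G$, the restriction of $Z$ to $V$ has operator norm at most $\sqrt{2n}$. Hence, for $Z,\tilde Z\in\mathcal G$,

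$$
\|E_V(Z)-E_V(\tilde Z)\|_{\mathrm{op}}\le3\|Z-\tilde Z\|_F/\sqrt n .
$$

Telescoping over the $j+1$ factors shows that $F_j$ is Lipschitz on $\mathcal G$ with constant $L_j=3(j+1)(\lambda/3)^j/\sqrt n$. Extend $F_j|_{\mathcal G}$ to an $L_j$-Lipschitz function $\tilde F_j$ on all matrices.

The reflection $U=I-2g'g'^T$ commutes with $P$, preserves $V$ and fixes $x'$. So the map $Z\mapsto ZU$ preserves $\mathcal G$ and the Gaussian measure, and it changes the sign of $F_j$. The function $\frac12(\tilde F_j(Z)-\tilde F_j(ZU))$ is therefore $L_j$-Lipschitz, has mean zero, and equals $F_j$ on $\mathcal G$.

Apply (F1) with $t=L_j\sqrt{8(j+1)\log p}$, and use $(j+1)^{3/2}\le3^j$. Outside an event of probability $\sum_j2p^{-4(j+1)}\le4p^{-4}$, we obtain on $\mathcal G$

$$
|F_j(Z)|\le9\lambda^j\sqrt{\log p/n}\qquad\text{for all }j\ge0. \tag{7}
$$

*General directions.* Write $g=g_1+g_2$ and $x=x_1+x_2$ along the range and kernel of $P$. Split each $g_i$ into a multiple of $x_i$ and a part $g_i^\perp$ orthogonal to $x_i$. On $\mathcal G$, the two multiples, paired with their own $x_i$, contribute at most

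$$
\lambda^{j+1}\big(|\langle g_1,x_1\rangle|+|\langle g_2,x_2\rangle|\big)\le\lambda^{j+1}\big(|\langle g,x\rangle|+2|\langle g,Px\rangle|\big).
$$

The remaining pairs $(g_1,x_2)$, $(g_2,x_1)$, $(g_1^\perp,x_1)$ and $(g_2^\perp,x_2)$ are orthogonal, so (7) applies to each after normalization. The products of their lengths sum to at most $2\|g\|_2\|x\|_2$. ∎

**Proof of Lemma 1.** The set $S$ will depend on the data, so Lemma 4 does not apply to $\Delta$ directly. We first separate the randomness that determines $S$ by Gaussian conditioning.

*Step 1: decoupling.* Let $\bar b=\mathbb E b=\beta v+\mu u$, $\hat\nu^2=\|Y\|_2^2/n$ and $r=\hat\nu/\nu$. Regressing $X_0$ on $Y$ gives $X_0=Y\bar b^T/\nu^2+W$. Here $W$ is independent of $Y$ and has independent $\mathcal N(0,\Sigma_0-\bar b\bar b^T/\nu^2)$ rows.

Let $Q$ be the projection of $\mathbb R^n$ onto $Y^\perp$, and put

$$
\zeta=\frac{\nu\,W^TY}{\sqrt n\,\|Y\|_2}\ \sim\ \mathcal N\Big(0,\ \frac{\nu^2\Sigma_0-\bar b\bar b^T}{n}\Big).
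$$

Then $\zeta$ is independent of $(Y,QW)$, and

$$
b=r^2\bar b+r\zeta,\qquad X_0=QW+Yb^T/\hat\nu^2 .
$$

On an enlarged probability space, let $\zeta'$ be an independent copy of $\zeta$. Set $b'=r^2\bar b+r\zeta'$ and $X'=QW+Yb'^T/\hat\nu^2$. The pair $(X',Y)$ has the law of $(X_0,Y)$, is independent of $\zeta$, and satisfies $X'^TY/n=b'$. With $\Delta'=X'^TX'/n-\Sigma_0$, we have

$$
\Delta=\Delta'+\frac{bb^T-b'b'^T}{\hat\nu^2}. \tag{8}
$$

*Step 2: elementary events.* Let $s_0=\lfloor cn/\log p\rfloor$. Each of the following fails with probability $O(1/p)$.

- We have $|r-1|\le\lambda$, by (F2).
- We have $\|\zeta\|_\infty\le3\tau$ and $\|\zeta'\|_\infty\le3\tau$, since every coordinate has variance at most $\nu^2/n$.
- Whenever $|I|\le4s_0$, both $\Delta_{I,I}$ and $\Delta'_{I,I}$ have operator norm at most $\varepsilon$. This follows from (F2), the bound $\|\Sigma_0\|_{\mathrm{op}}\le2$, and a union bound over at most $p^{4s_0}\le e^{4cn}$ sets.
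- We have $\|X_0^T\xi/n\|_\infty\le4\sigma\sqrt{\log p/n}$. This follows by conditioning on $X_0$, whose columns have length at most $\sqrt{2n}$ on the previous event.

The last two events give part 4 once $8\sqrt c\le\varepsilon$.

The coordinates $\zeta_j$ with $j\in H\cup J$ are independent $\mathcal N(0,\nu^2/n)$ variables, and there are at least $p/2$ of them. Their magnitudes are almost surely distinct. By exchangeability, the $s_0$ largest all have indices in $J$, except with probability $2ks_0/p\le cs^*n/p$.

Each of these magnitudes exceeds $\tau/2$ with probability at least $p^{-1/4}$, since $p$ is large. As $s_0\le\sqrt p$, a Chernoff bound shows that the $s_0$ largest all exceed $\tau/2$, except with probability $1/p$.

For each admissible $s$, let $S$ consist of $A$, $B$ and the $s-k-m$ indices in $J$ with the largest $|\zeta_j|$. This set depends only on $\zeta$. Part 1 now follows from $b=r^2\bar b+r\zeta$ and (3), using $|\langle u,\zeta\rangle|\le3\sqrt m\,\tau\le3\lambda\mu$. We also have $|b'_i|\le4\tau$ for $i\notin S$.

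*Step 3: the norm.* Define

$$
\|x\|_*=\sup_{j\ge0}\ \lambda^{-j}\|(\Delta'\Pi_S)^jx\|_\omega .
$$

This is finite because $\|\Pi_S\Delta'\Pi_S\|_{\mathrm{op}}\le\varepsilon\le\lambda$. By definition,

$$
\|x\|_*=\max\big\{\|x\|_\omega,\ \lambda^{-1}\|\Delta'\Pi_Sx\|_*\big\}. \tag{9}
$$

Since $\|\Pi_Sx\|_\omega\le\|x\|_\omega$, the first two claims of part 2 follow.

Condition on $\zeta$. We apply Lemma 4 to the $n\times(p+1)$ matrix $Z=[X',Y]$, with $P$ equal to $\Pi_S$ extended by zero. The hypothesis $P\Omega P=P$ holds because $S\cap H=\emptyset$, so that $\Sigma_0$ restricted to $S$ is the identity. As test vectors $g$ we take $u$ and $\Pi e_1,\dots,\Pi e_p$, where the $e_i$ are the standard basis vectors. All of them have $\|g\|_\Omega\le1$.

Given $x\in\mathbb R^{p+1}$, let $y=(\Omega x)_{[p]}$ denote the first $p$ coordinates of $\Omega x$. Then

$$
(\Omega P\Omega x)_{[p]}=\Pi_Sy+\rho\langle v,y\rangle h .
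$$

The $\omega$-norm of this vector is at most $\|y\|_\omega$, because its entries on $H$ equal $\rho$ times the average of $y$ over $A$. By (3), the weights $\omega_i$ and $\mu$ are all at least $\tau$. Lemma 4 therefore gives

$$
\|(Ex)_{[p]}\|_*\le3\lambda\|y\|_\omega+18\|x\|_\Omega/\nu. \tag{10}
$$

We use (10) for four vectors $x$. The third row uses $\|\zeta\|_\infty\le3\tau$ and (3).

| $x$ | $(Ex)_{[p]}$ | bound on $\Vert y\Vert_\omega$ | bound on $\Vert x\Vert_\Omega$ | bound from (10) |
|---|---|---|---|---|
| $\mu u$ | $\mu\Delta'u$ | $1$ | $\lambda\nu$ | $21\lambda$ |
| $\beta v$ | $\Delta'\Pi_S\bar b$ | $1$ | $\lambda\nu$ | $21\lambda$ |
| $\Pi_S\zeta$ | $\Delta'\Pi_S\zeta$ | $6$ | $\lambda\nu$ | $36\lambda$ |
| $e_{p+1}$ | $b'-\bar b$ | $1$ | $\nu$ | $21$ |

A union bound over these four vectors, the $p+1$ test vectors and at most $n$ levels costs $O(1/p)$. Let $\mathcal E$ be the intersection of all the events so far. It fails with probability at most $cs^*n/p+O(1/p)\le s^*n/p$.

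By (9) and the table, $\|\bar b\|_*\le21$ and $\|\zeta\|_*\le36$. Hence $\|b\|_*=O(1)$ and $\|b'\|_*=O(1)$. This completes part 2.

*Step 4: returning to $\Delta$.* For every $x$, (3) and $\beta\le\mu$ give

$$
\|\Pi_Sx\|_2^2\le(\beta^2+s\tau^2)\|x\|_\omega^2\le2\lambda^2\nu^2\|x\|_\omega^2 .
$$

So $|\langle b,\Pi_Sx\rangle|=|\langle\Pi_Sb,\Pi_Sx\rangle|\le O(\lambda^2)\nu^2\|x\|_\omega$. Also $|\langle b,\mu u\rangle|\le\mu^2\|b\|_\omega=O(\lambda^2)\nu^2$. The same bounds hold for $b'$. Substituting into (8), and using (9) and the first row of the table, we get

$$
\|\Delta\Pi_Sx\|_*\le\big(\lambda+O(\lambda^2)\big)\|x\|_*,\qquad
\|\mu\Delta u\|_*\le21\lambda+O(\lambda^2).
$$

Finally, let $i\notin S$. In Lemma 4 with $g=e_i=\Pi e_i$, $x=\mu u$ and $j=0$, both inner products on the right vanish. Hence $|\mu(\Delta'u)_i|\le18\lambda\tau$. The last term of (8) adds only $O(\lambda^2)\tau$, because $|b_i|$ and $|b_i'|$ are at most $4\tau$. This proves part 3. ∎

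**Proof of Lemma 2.** Write $\theta=x+q\mu u/\sqrt\Lambda$ as in the definition of $\mathcal T_a$, so that $\phi=D\theta=x+q\mu u$. Let $\gamma=\gamma(a)$, $\gamma'=\gamma(a')$ and $\chi=\eta\Lambda\le1.9$. Note that $a\le\gamma\le1$, $\eta\gamma\le2a$ and $\eta\le1/2$. Parts 2 and 3 of Lemma 1 give

$$
\|x\|_*=O(a),\qquad \|\Delta\phi\|_*\le O(\lambda)\gamma,\qquad \eta\|\Delta\phi\|_*\le O(\lambda)a. \tag{11}
$$

We have $\Sigma_0\phi=\phi+\rho\langle v,x\rangle h$. By (4), the restriction of $z$ to $S$ is therefore $z_S=x'+q'\mu u/\sqrt\Lambda$, where

$$
x'=(1-\eta)x+\eta\Pi_S(b-\Delta\phi),\qquad
q'=(1-\chi)q+\chi F,\qquad F=\frac{\langle u,b-\Delta\phi\rangle}\mu .
$$

*Step 1: $z_S$ lies in $\mathcal T_{a'}$.* For small $\lambda$, (11) gives $\|\Delta\phi\|_*\le1/100$. Thus

$$
\|x'-a'\Pi_Sb\|_*\le(1-\eta)\frac a{100}+\frac\eta{100}=\frac{a'}{100}.
$$

Next, $F=1+O(\lambda)$ lies in $[0.999,1.001]$, and $\gamma'=\min\{1,\Lambda a+\chi(1-a)\}$.

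If $\chi\le1$, then $(1-\chi)\gamma+\chi\le\gamma'\le\gamma+\chi$. Hence

$$
\frac{\gamma'}{20}\le(1-\chi)\frac\gamma{20}+0.999\chi\le q'\le2(1-\chi)\gamma+1.001\chi\le2\gamma'.
$$

If $1<\chi\le1.9$, then $\gamma'=1$. Since $0\le q\le2$,

$$
\frac1{20}<2-1.001\chi\le q'\le1.001\chi<2 .
$$

In both cases $z_S\in\mathcal T_{a'}$.

*Step 2: the projection selects $S$.* Let $T=\eta\tau_0+a\tau/10$. Since $\eta\le a'$ and $a\le a'$, we have $T\le5a'\tau$. We show that $|z_i|\le T$ off $S$ and $|z_i|>T$ on $S$, provided $\lambda$ is small enough.

For $i\notin S$,

$$
z_i=\eta\big(b_i-\rho\langle v,x\rangle h_i-(\Delta x)_i-q\mu(\Delta u)_i\big).
$$

The second and third terms in the bracket are $O(a)\beta/\sqrt k$, by (11) and part 3 of Lemma 1. By (3), $\eta\beta/\sqrt k\le1.9\lambda\tau$. For the last term, $\eta q\le4a$ and $|\mu(\Delta u)_i|\le O(\lambda)\tau$. So $|z_i|\le\eta\tau_0+O(\lambda)a\tau\le T$.

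For $j\in S\cap J$, we have $|x_j-ab_j|\le a\tau/100$. By (11) and part 1 of Lemma 1,

$$
|z_j|\ge\eta|b_j|+(1-\eta)a|b_j|-\frac{a\tau}{100}-O(\lambda)a\tau
>\eta\tau_0+\big(0.21-O(\lambda)\big)a\tau\ge T.
$$

For $i\in A$, Step 1 and (3) give

$$
z_i\ge a'\Big(b_i-\frac\beta{100\sqrt k}\Big)\ge\frac{0.49\,a'\tau}\lambda>T.
$$

For $i\in B$, Step 1 gives $q'\ge a'/20$ and $|x'_i|\le O(a')\tau$. So by (3),

$$
z_i=\frac{q'\mu}{\sqrt{\Lambda m}}+x_i'\ge\Big(\frac1{20\lambda}-O(1)\Big)a'\tau>T.
$$

Hence $P_s(z)=z_S$, and its support is exactly $S$. ∎

**Proof of Lemma 3.** We may assume $\sqrt\Lambda\ge1200K$. Write $\ell=\ell(\theta)$, $\chi=\eta\Lambda\ge2.1$, $\delta=D(\theta-\bar\theta)$ and $z=\theta-\eta\nabla f(\theta)$. By (4),

$$
z=\theta+\eta D(-\Sigma_0\delta+d),\qquad d=X_0^T\xi/n-\Delta\delta .
$$

We have $\|\Pi\bar\theta\|_2\le\sqrt2R$, $R\le\mu/\lambda^2$ and $\sigma\le\mu/\lambda$. With (5), this gives

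$$
\|\delta\|_2+\sigma\le2|\ell|+\sqrt2R+\sigma\le5|\ell|/\lambda^2 .
$$

Let $I$ be the union of $B$ and the $s$ coordinates kept by $P_s(z)$. Then $|I|\le2s$, and $\delta$ is $2s$-sparse. Part 4 of Lemma 1 yields $\|d_I\|_2\le|\ell|/1000$.

*Step 1: the gradient step.* We have $\ell(z)=(1-\chi)\ell+\chi\langle u,d\rangle$. Therefore

$$
|\ell(z)|\ge(0.999\chi-1)|\ell|\ge0.52\chi|\ell|\ge1.092|\ell|. \tag{12}
$$

Let $M=\|(\Pi z)_I\|_2$. Restriction to $I$ commutes with $\Pi$, and $\|\Sigma_0\|_{\mathrm{op}}\le2$. So

$$
M\le\frac{K|\ell|}\Lambda+\frac{11\eta|\ell|}{\lambda^2}\le\frac{0.48K\chi|\ell|}\Lambda\le\frac{12}{13}\cdot\frac{K|\ell(z)|}\Lambda. \tag{13}
$$

Since $\sqrt\Lambda\langle u,z\rangle=\ell(z)+\mu$ and $|\ell|\ge\mu$, (12) gives $|\langle u,z\rangle|\ge|\ell(z)|/(12\sqrt\Lambda)$. Together with (13), this shows $M\le|\langle u,z\rangle|/100$.

*Step 2: the projection.* Let $\bar z=\langle u,z\rangle/\sqrt m$ be the average of $z$ over $B$. At least $s-m\ge m$ kept coordinates lie outside $B$, where $z$ and $\Pi z$ agree. Every discarded coordinate therefore has magnitude at most $M/\sqrt m\le|\bar z|/100$. In particular, a discarded $i\in B$ has $|(\Pi z)_i|=|z_i-\bar z|\ge0.99|\bar z|$.

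The vector $\theta^+-\langle u,z\rangle u$ equals $\Pi z$ on the kept coordinates, equals $-\bar z$ on the discarded coordinates of $B$, and vanishes elsewhere. Hence

$$
\|\theta^+-\langle u,z\rangle u\|_2\le M/0.99\le0.94K|\ell(z)|/\Lambda .
$$

Taking the components orthogonal and parallel to $u$, we find

$$
\|\Pi\theta^+\|_2\le\frac{0.94K|\ell(z)|}\Lambda,\qquad
|\ell(\theta^+)-\ell(z)|\le\frac{0.94K|\ell(z)|}{\sqrt\Lambda}\le\frac{|\ell(z)|}{1000}.
$$

By (12), $|\ell(\theta^+)|\ge0.999|\ell(z)|\ge1.09|\ell|$, and (5) holds for $\theta^+$. ∎

## B Proofs for Section 4

**Proof of Theorem 3.** For $w>0$, replacing $(X,\bar\theta,\eta)$ by $(wX,\bar\theta/w,\eta/w^2)$ divides every iterate by $w$ and leaves both claims unchanged. So we may assume $\alpha=1-\rho$. Put

$$
N=\frac n{s^*\log p},\qquad \Lambda_0=\min\big\{(1-\rho)\kappa,\ 2\sqrt{N/c}\big\}.
$$

Choose $\Lambda\in\{\Lambda_0,\Lambda_0/2\}$ with $\eta\Lambda\notin(1.9,2.1)$, and take the masked instance with $m=1$. It has $\sigma_{\min}(\Sigma)=\alpha$ and $\kappa(\Sigma)\le\kappa$.

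For large $C'$, the first two conditions in (2) hold, since $\kappa\ge C'$, $N\ge C'$ and $\Lambda\le2\sqrt{N/c}$. With $\psi=R^2/(R^2+\sigma^2)$, the third condition reads $C\le\psi N\le c\Lambda^2$. Whenever it holds, Theorem 1 or Theorem 2 gives $\operatorname{err}(\eta)^2\ge R^2/2$ on $\mathcal E$.

**Case 1:** $N\le c\Lambda^2$. Every $R>\sigma$ has $\psi\in[1/2,1]$ and so satisfies the condition. For such $R$,

$$
R^2\le\|\bar\theta\|_2^2\le2R^2+\mu^2/\Lambda\le3R^2 .
$$

Hence $\operatorname{err}(\eta)\ge\|\bar\theta\|_2/3$. Taking $R$ large gives both (a) and the first bound in (b). This case always occurs when $N\le c(1-\rho)^2\kappa^2/4$, which proves (a).

**Case 2:** $N>c\Lambda^2$. Then $\Lambda_0=(1-\rho)\kappa$. Claim (b) is trivial if $\sigma=0$. Otherwise, choose $R$ so that $\psi=c\Lambda^2/N$. The condition holds because $c\Lambda^2\ge cC^2\ge C$, and

$$
R^2\ge\psi\sigma^2\ge\frac{c(1-\rho)^2}4\cdot\kappa^2\,\frac{\sigma^2s^*\log p}n .
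$$

Since $1-\rho$ is an absolute constant, this gives the first bound in (b).

In both cases, the prediction bound follows from (6). ∎

**Proof of Theorem 4.** By (F2) and a union bound over supports, with probability at least $1-1/(2p)$,

$$
\tfrac12x^T\Sigma x\le\|Xx\|_2^2/n\le2x^T\Sigma x\qquad\text{for all $3s$-sparse }x. \tag{14}
$$

So $f$ has restricted strong convexity $\alpha=\sigma_{\min}(\Sigma)/2$ and restricted smoothness $L=2\sigma_{\max}(\Sigma)$ at sparsity $2s+s^*$. Under these conditions, Theorem 1 of [3] states that IHT with $s\ge32(L/\alpha)^2s^*$ and $\eta=2/(3L)$ satisfies

$$
\limsup_{t\to\infty}f(\theta^t)\le\min_{\|\theta\|_0\le s^*}f(\theta)\le f(\bar\theta).
$$

The vector $y^t=X(\theta^t-\bar\theta)$ lies in the span of at most $2s$ columns of $X$. Condition on $X$ and apply a chi-square tail bound to each such span. With probability at least $1-1/(2p)$, the projection of $\xi$ onto every one of them has length $O(\sigma\sqrt{s\log p})$. Therefore

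$$
2n\big(f(\theta^t)-f(\bar\theta)\big)=\|y^t\|_2^2-2\langle\xi,y^t\rangle\ge\|y^t\|_2^2-O\big(\sigma\sqrt{s\log p}\big)\|y^t\|_2 .
$$

It follows that $\limsup_t\|y^t\|_2^2=O(\sigma^2s\log p)$. This is the prediction bound, and (14) converts it into the bound on $\|\theta^t-\bar\theta\|_2^2$. ∎
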